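# A deformation lemma without compactness in reflexive spaces with Kadec-Klee norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function, Lipschitzian or bounded below, on a closed subset $C$ of a reflexive Banach space with Kadec-Klee norm. We show that for a residual set of pairs $(u,c)$ the function $f+c\|\cdot-u\|^2$ obeys two basic theorems of critical point theory, although it need not satisfy the Palais–Smale condition. Its sublevel sets keep their weak homotopy type across intervals free of critical values, and a deformation lemma holds at every isolated critical value. Critical points are understood in the sense of the weak slope, and no smoothness of $f$, of $C$ or of the norm is assumed. Hence minimax levels lie in the closure of the set of critical values and, if $C$ is an absolute neighbourhood retract, there are at least $\operatorname{cat}C$ critical points. The theorem fails in every other Banach space. For locally uniformly rotund norms we also obtain Morse inequalities.

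*Mathematics Subject Classification:* 46B20, 58E05, 49J52, 41A65.

## 1. Introduction and main result

In 1963, Stečkin [St] showed that a generic point of a uniformly convex Banach space has a nearest point in a given closed set. In 1978, Lau [L] extended this to reflexive spaces with Kadec-Klee norm, and in 1980 Konjagin [K] showed that it holds in no other space. Fabian and Revalski [FR] found the analytic form of these results: the same spaces are those in which every Lipschitzian function has a well-posed minimum after a generic parabola $c\|\cdot-u\|^2$ is added. For minimizers, then, a generic choice of one parabola can replace compactness.

Other critical points are found from changes in the topology of sublevel sets. The theorems that do this, such as Lusternik–Schnirelmann theory [P1], the mountain pass theorem [AR] and their versions for continuous functions [CDM], assume the Palais–Smale condition. Some hypothesis is needed, since on a separable infinite-dimensional Hilbert manifold every continuous function is a uniform limit of smooth functions without critical points [AC]. The familiar perturbation methods retain a compactness assumption. Marino and Prodi [MP] work with Fredholm Hessians and the Palais–Smale condition. The monotonicity trick [Str, J] varies one coefficient and yields bounded Palais–Smale sequences, whose convergence must come from elsewhere, for instance from a compact gradient [Lu]. Morse theory of distance functions in Hilbert space was developed by Terng [T] for proper Fredholm submanifolds.

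We prove that a generic parabola replaces compactness in this theory too, for continuous functions on arbitrary closed sets, and in exactly the same spaces. Call a continuous function $f$ on a closed set $C\subset X$ *admissible* if $f+\varepsilon\|\cdot\|^2$ is bounded below for every $\varepsilon>0$. This covers Lipschitzian functions and continuous functions that are bounded below. We write $[F<t]=\{x\in C;\ F(x)<t\}$.

**Theorem 1.** *The following statements about a real Banach space $(X,\|\cdot\|)$ are equivalent.*

*(i) $X$ is reflexive and $\|\cdot\|$ is Kadec-Klee.*

*(ii) For every nonempty closed $C\subset X$ and every admissible $f:C\to\mathbb R$ there is a residual set $\Omega\subset X\times(0,+\infty)$ such that, for $(u,c)\in\Omega$, the function $F=f+c\|\cdot-u\|^2$ has these two properties.*

- *(a) If an open interval contains no critical value of $F$, then the inclusion $[F<s]\subset[F<t]$ is a weak homotopy equivalence for all $s<t$ in this interval.*
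- *(b) If $\ell$ is an isolated point of the set of critical values, then there is a compact, possibly empty, set $K$ of critical points at the level $\ell$ with the following property. For every open $N\supset K$ and all sufficiently small $\delta>0$, every map of a CW pair into $([F<\ell+\delta],[F<\ell-\delta])$ whose range misses $N$ is compressible.*

*(iii) For every Lipschitzian $f:X\to\mathbb R$ there is a dense set of pairs $(u,c)$ for which the infimum of $f+c\|\cdot-u\|^2$ lies in the closure of the set of its critical values.*

Here are the definitions. The norm is *Kadec-Klee* if weakly convergent sequences in the unit sphere, with limit in the sphere, converge in norm. Open balls are denoted by $B(x,r)$. Following [DM], a point $x\in C$ is *regular* for a continuous $F:C\to\mathbb R$ if there are $\sigma,r>0$ and a continuous $H:(C\cap B(x,r))\times[0,r]\to C$ with
$$\|H(y,s)-y\|\le s,\qquad F(H(y,s))\le F(y)-\sigma s .$$
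Otherwise $x$ is *critical*, that is, the weak slope vanishes at $x$. Critical points form a closed set. For a $C^1$ function on a $C^1$ submanifold they are the usual ones. For a locally Lipschitzian function on $X$ they are critical in Clarke's sense.

All maps are continuous. A map $z:(P,Q)\to(A,B)$ of pairs is *compressible* if it is homotopic in $A$, relative to $Q$, to a map into $B$. The pair $(A,B)$ is *$n$-connected* if all maps $(D^j,\partial D^j)\to(A,B)$ of discs, $0\le j\le n$, are compressible. Every pair is $(-1)$-connected. We use two standard facts, see [H, Section 4.1].

- A map of a CW pair is compressible as soon as it is homotopic, through maps of pairs, to a map into $B$.
- The pair $(A,B)$ is $\infty$-connected exactly when $B\subset A$ is a weak homotopy equivalence. In that case all maps of CW pairs into $(A,B)$ are compressible.

A minimization problem is *well-posed* if each minimizing sequence has a norm-cluster point. Our only use of (i) is through the following result.

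**Theorem A** ([FR, Theorem 1]). *Assume (i), and let $\mu:X\to\mathbb R$ be Lipschitzian. For residually many $u\in X$, the minimization of $\mu+d\|\cdot-u\|^2$ is well-posed for residually many $d>0$.*

The idea is to apply Theorem A to a minimax value, regarded as a function of the centre of the parabola. We look at the lowest dimension in which the sublevel sets change. In that dimension a nontrivial disc can be cut into small discs, one of which is still nontrivial. This reduces the minimax problem to a minimization problem.

Three ingredients come from earlier work. The stability of changes in topology (Step 1) is in the spirit of the essential values of Degiovanni and Lancelotti [DL]. The induction in Lemma 1 follows the pattern of Smale's Vietoris theorem [Sm]. Lemma 2 is a form of the localization principle of Ghoussoub and Preiss [GP].

**Lemma 1.** *Let $P$ be a compact polyhedron and $z:P\to C$ a map. Let $g_\xi$, $\xi\in P$, be bounded continuous functions on $C$ that depend continuously on $\xi$ in the supremum norm. Let $\alpha\in\mathbb R$, $\varepsilon>0$, $n\ge-1$, and put $\lambda(\xi)=\max\{\alpha,g_\xi(z(\xi))\}$. Assume that $([g_\xi<t],[g_\xi<s])$ is $n$-connected whenever $\xi\in P$ and $\alpha<s<t<\lambda(\xi)+\varepsilon$. Then there are a triangulation of $P$ and a homotopy $H:P\times[0,1]\to C$ starting at $z$ such that*

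- *$g_\zeta(H(\xi,r))<\lambda(\zeta)+\varepsilon$ whenever $\xi,\zeta$ lie in a common simplex and $r\in[0,1]$;*
- *$g_\xi(H(\xi,1))<\alpha+\varepsilon$ for all $\xi$ in the $n$-skeleton.*

*Proof.* Put $\delta=\varepsilon/(4\dim P+6)$. Triangulate $P$ so finely that $\sup|g_\xi-g_\zeta|<\delta$ and $|\lambda(\xi)-\lambda(\zeta)|<\delta$ for $\xi,\zeta$ in a common simplex. By induction on $j$ we define $H$ over the $j$-skeleton so that
$$g_\xi(H(\xi,r))<\lambda(\xi)+4(j+1)\delta,\qquad\text{and}\qquad g_\xi(H(\xi,1))<\alpha+4(j+1)\delta\ \text{ if } j\le n.$$

Let $\Delta$ be a $j$-simplex and fix $\zeta\in\Delta$. The map $H$ is already given on the $j$-disc $J=(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$, and there
$$g_\zeta\circ H<t:=\lambda(\zeta)+(4j+2)\delta .$$
If $j>n$, extend $H$ using a retraction of $\Delta\times[0,1]$ onto $J$. If $j\le n$, then $g_\zeta\circ H<s:=\alpha+(4j+1)\delta$ on $\partial J=\partial\Delta\times\{1\}$. So $H|_J$ is compressible in $([g_\zeta<t],[g_\zeta<s])$. A compression extends $H$ to a map $\Delta\times[0,1]\to[g_\zeta<t]$ that sends $\Delta\times\{1\}$ into $[g_\zeta<s]$.

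In both cases, replacing $\zeta$ by $\xi\in\Delta$ costs at most $2\delta$, which completes the induction. One more such replacement gives the assertion. ∎

**Lemma 2.** *Let $F:C\to\mathbb R$ be continuous and let $S\subset C$ be closed, with $F\ge\ell$ on $S$. Assume that every sequence in $S$ along which $F\to\ell$ has a cluster point. Then the set $K$ of critical points in $S$ at the level $\ell$ is compact. Moreover, for every open $N\supset K$ and every $\rho<\ell$ there are $\delta>0$ and a homotopy $\varphi_r:C\to C$, $r\in[0,1]$, with $\varphi_0=\mathrm{id}$, such that $F\circ\varphi_r\le F$, each $\varphi_r$ fixes the points of $[F<\rho]$, and*
$$\varphi_1([F<\ell+\delta]\setminus N)\cap S=\emptyset .$$

*Proof.* The set $T=\{x\in S;\ F(x)=\ell\}$ is compact, and hence so is $K$. The compact set $T\setminus N$ consists of regular points. Cover it by finitely many balls $B(x_i,r_i/2)$, where $H_i,r_i$ and a common $\sigma>0$ are as in the definition of a regular point, and $F>\rho$ on $C\cap B(x_i,r_i)$.

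Let $\chi_i:C\to[0,r_i]$ be continuous and positive exactly on $C\cap B(x_i,r_i/2)$. Let $\varphi_r$ be the composition of the maps $y\mapsto H_i(y,r\chi_i(y))$, each extended by the identity. Then
$$F(\varphi_r(y))\le F(y)-\sigma\|\varphi_r(y)-y\|\qquad(y\in C).$$
Considering the first $i$ with $\chi_i(y)>0$, we also see that $F(\varphi_1(y))<\ell$ for $y\in T\setminus N$.

If no $\delta$ works, there are $y_n\notin N$ with $F(y_n)<\ell+1/n$ and $\varphi_1(y_n)\in S$. Then $F(\varphi_1(y_n))\to\ell$ and $\|\varphi_1(y_n)-y_n\|\to0$. So a subsequence of $(y_n)$ converges to some $y\in T\setminus N$ with $\varphi_1(y)=y$, a contradiction. ∎

*Proof of Theorem 1.* (i)⇒(ii). The argument has six steps. Put $\Pi=X\times(0,+\infty)$, and $F_p=f+c\|\cdot-u\|^2$ for $p=(u,c)\in\Pi$.

**Step 1.** We introduce some open sets of parameters. Since $F_p\ge f+\frac c2\|\cdot\|^2-c\|u\|^2$, the sets $[F_p<b]$ are bounded, locally uniformly in $p$. Hence, for each $b\in\mathbb R$,
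$$p\mapsto\min\{F_p,b\}\ \text{ is continuous in the supremum norm on } C. \tag{1}$$

For an open interval $I$ and $k\ge-1$, let $O_k(I)$ be the set of all $p$ such that $([F_p<b],[F_p<a])$ fails to be $k$-connected for some $a<b$ in $I$. Thus $O_{-1}(I)=\emptyset$.

These sets are open. Indeed, let $z$ be an incompressible map of a disc into such a pair. For small $\eta>0$ it maps into $([F_p<b-2\eta],[F_p<a-2\eta])$, and $a-\eta\in I$. By (1), for $q$ near $p$ the pair $([F_q<b-\eta],[F_q<a-\eta])$ lies between these two pairs. So $z$ is incompressible in it as well.

Put $O(I)=\bigcup_kO_k(I)$. Let $O'(I)$ be the union of the sets $O(I_1)\cap O(I_2)$ over all disjoint open intervals $I_1,I_2\subset I$. Finally put
$$\Lambda_k(I)=O_k(I)\setminus\overline{O_{k-1}(I)},\qquad k\ge0 .$$
All these sets are open.

We also note that the set of all well-posed pairs $(u,d)$ in Theorem A is residual in $\Pi$. It is dense by that theorem. It is also the intersection, over $n\in\mathbb N$, of the sets of pairs for which some nonempty strict sublevel set of $\mu+d\|\cdot-u\|^2$ is covered by finitely many balls of radius $1/n$. These sets are open by (1) applied to $\mu$.

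**Step 2.** In Steps 2–5 we fix $I$, $k$ and a point $p_0=(u_0,c_0)\in\Lambda_k(I)$. There are $a<b$ in $I$ and an incompressible map
$$z_0:(D^k,\partial D^k)\to(Y,Y_0):=([F_{p_0}<b],[F_{p_0}<a]).$$
Choose $\eta>0$ such that $a-6\eta\in I$ and $z_0$ maps into $([F_{p_0}<b-6\eta],[F_{p_0}<a-6\eta])$. Put $Y_1=[F_{p_0}<a-3\eta]$.

Choose an open neighbourhood $U$ of $p_0$ that misses $O_{k-1}(I)$ and satisfies
$$|\min\{F_q,b\}-\min\{F_{p_0},b\}|<\eta\ \text{ on } C,\qquad q\in U. \tag{2}$$
If $p_0\notin\overline{O'(I)}$, we also require that $U$ miss $O'(I)$. For $q\in U$ we get
$$[F_q<a-4\eta]\subset Y_1\subset[F_q<a-2\eta],\qquad [F_q<a-\eta]\subset Y_0,\qquad [F_q<b-\eta]\subset Y. \tag{3}$$

Let $\mathcal E$ be the family of all maps $(D^k,\partial D^k)\to(Y,Y_1)$ that are incompressible in $(Y,Y_0)$. Define
$$m(q)=\inf_{z\in\mathcal E}\ \max F_q\circ z,\qquad q\in\Pi .$$
The set $Y$ is bounded and $f$ is bounded below on it. So $m$ is finite, and Lipschitzian on bounded sets. Since $z_0\in\mathcal E$, and no member of $\mathcal E$ maps into $Y_0$, we have
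$$a-\eta\le m(q)<b-5\eta,\qquad q\in U. \tag{4}$$

**Step 3.** We write the parabola as a lower envelope of steeper ones. Let $c'>c_0$. For $p=(u,c)$ with $c<c'$ put $\theta=1-c/c'$ and $d=c/\theta$. For $y,v\in X$, with $w=\frac{y-v}{1-\theta}$ and $w'=\frac{v-u}{\theta}$, we have
$$c'\|y-v\|^2+d\|v-u\|^2-c\|y-u\|^2=c\Big((1-\theta)\|w\|^2+\theta\|w'\|^2-\|(1-\theta)w+\theta w'\|^2\Big)\ge0. \tag{5}$$
Equality holds for $v=v(y):=u+\theta(y-u)$. For $x\in C$ put
$$q(x)=(v(x),c'),\qquad \kappa(x)=d\|v(x)-u\|^2=c\theta\|x-u\|^2,\qquad G_x=F_{q(x)}+\kappa(x).$$
Also put
$$h(v)=m(v,c')+d\|v-u\|^2,\qquad v\in X .$$
By (5),
$$F_p\le G_x,\qquad G_x(x)=F_p(x),\qquad h\ge m(p). \tag{6}$$

As $Y$ is bounded, we can fix $c'>c_0$ and an open neighbourhood $V\subset U$ of $p_0$ such that every $p=(u,c)\in V$ satisfies
$$c<c',\qquad (u,c')\in U,\qquad\text{and}\qquad q(x)\in U,\quad \kappa(x)<\eta\quad\text{for all } x\in Y. \tag{7}$$

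Let $V_0$ be the set of $p\in V$ for which the minimization of $h$ is well-posed. We claim that $V_0$ is residual in $V$. Since $m(v,c')\ge\inf_Yf+c'\operatorname{dist}(v,Y)^2$, the function $\mu=\min\{m(\cdot,c'),b\}$ is constant outside a ball, and so it is Lipschitzian on $X$. The functions $h$ and $\mu+d\|\cdot-u\|^2$ agree wherever one of them is less than $b$, and $h(u)<b$ by (4) and (7). Thus they have the same minimizing sequences. Finally, $(u,c)\mapsto(u,d)$ is a homeomorphism of $X\times(0,c')$ onto $\Pi$. The claim now follows from the last paragraph of Step 1.

**Step 4.** Fix $p\in V_0$, and write $F=F_p$ and $\ell=m(p)$. We show that $\ell$, which lies in $I$ by (4), is a critical value of $F$. Consider the closed set
$$S=\{x\in C;\ h(v(x))\le F(x)\}.$$
By (6), $F\ge\ell$ on $S$. If $x_n\in S$ and $F(x_n)\to\ell$, then $(v(x_n))$ is a minimizing sequence for $h$. It has a cluster point, and hence so does $(x_n)$. Thus Lemma 2 applies to $S$. Let $K$ be the compact set that it provides.

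We claim that
$$\text{every } z\in\mathcal E \text{ with } \max F\circ z<b-2\eta \text{ meets } S. \tag{8}$$
Suppose that such a $z$ misses $S$. By compactness there is $\varepsilon\in(0,\eta)$ with
$$F(z(\xi))+\varepsilon<h(v(z(\xi))),\qquad \xi\in D^k. \tag{9}$$
Apply Lemma 1 with $P=D^k$, $g_\xi=\min\{G_{z(\xi)},b\}$, $\alpha=a-5\eta$ and $n=k-1$. Here $\lambda(\xi)=\max\{\alpha,F(z(\xi))\}$, and $g_\xi$ depends continuously on $\xi$ by (1). By (7), the sublevel sets in the hypothesis of the lemma are sublevel sets of functions $F_q$, $q\in U$, at levels in $(a-6\eta,b)\subset I$. Since $U$ misses $O_{k-1}(I)$, that hypothesis is satisfied.

Let $H$ be the resulting homotopy and put $z_1=H(\cdot,1)$. From $F\le G_x$ and (3) we see that $H$ takes values in $[F<b-\eta]\subset Y$, and that it keeps $\partial D^k$ in $[F<a-\eta]\subset Y_0$. So $z_1$ is incompressible in $(Y,Y_0)$. Moreover, $z_1$ maps the $(k-1)$-skeleton into $[F<a-4\eta]\subset Y_1$.

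If the restrictions of $z_1$ to all $k$-simplices were compressible in $(Y,Y_0)$, the compressions would fit together to compress $z_1$. Hence $z_1|_\Delta\in\mathcal E$ for some $k$-simplex $\Delta$, identified with $D^k$. Take $\zeta\in\Delta$ and put $x=z(\zeta)$. Then
$$h(v(x))=m(q(x))+\kappa(x)\le\max_\Delta G_x\circ z_1<\max\{\alpha,F(x)\}+\varepsilon .$$
But $h(v(x))\ge\ell\ge a-\eta>\alpha+\varepsilon$, and $h(v(x))>F(x)+\varepsilon$ by (9). This contradiction proves (8).

Now suppose that $K=\emptyset$. Take $\delta$ and $\varphi_r$ from Lemma 2, with $N=\emptyset$ and $\rho=a-2\eta$. Choose $z\in\mathcal E$ with $\max F\circ z<\min\{\ell+\delta,b-2\eta\}$. By (3), the homotopy $\varphi_r\circ z$ stays in $Y$ and is stationary on $\partial D^k$. So $\varphi_1\circ z$ belongs to $\mathcal E$ and misses $S$, contrary to (8). Therefore $K\ne\emptyset$, and $\ell$ is a critical value.

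**Step 5.** Assume in addition that $p_0\notin\overline{O'(I)}$, so that $U$ misses $O'(I)$. For $p\in V_0$ we show that the set $K$ from Step 4 has the property stated in (b).

Let $q\in U$ and $0<\delta<\eta$. By (3) and (4), a nearly optimal $z\in\mathcal E$ maps into $([F_q<m(q)+\delta],[F_q<m(q)-\delta])$. It is incompressible there, since a compression would produce a member of $\mathcal E$ on which $F_q<m(q)$. Thus $q\in O(J)$ for every open interval $J$ containing $m(q)$. As $q\notin O'(I)$, we conclude that
$$([F_q<t],[F_q<s]) \text{ is $\infty$-connected if } q\in U,\ s<t \text{ lie in } I, \text{ and } m(q)\notin[s,t]. \tag{10}$$

For $0<\delta<\eta$ consider the sets
$$W=\big\{(x,y)\in Y\times C;\ G_x(y)<\min\{h(v(x)),\ell+\delta\}\big\},$$
$$W_0=\{(x,y)\in Y\times C;\ G_x(y)<\ell-\delta\}.$$
By (6), $W_0\subset W$. We claim that $(W,W_0)$ is $\infty$-connected.

Let $\xi\mapsto(x(\xi),y(\xi))$ map $(D^j,\partial D^j)$ into $(W,W_0)$, and put $g_\xi=\min\{G_{x(\xi)},b\}$. Choose $\alpha\in(a-2\eta,\ell-\delta)$ such that $g_\xi(y(\xi))<\alpha$ on $\partial D^j$. With $\lambda(\xi)=\max\{\alpha,g_\xi(y(\xi))\}$, choose $\varepsilon>0$ such that
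$$\alpha+\varepsilon<\ell-\delta\qquad\text{and}\qquad\lambda(\xi)+\varepsilon<\min\{h(v(x(\xi))),\ell+\delta\}\quad\text{for all }\xi .$$
Since $h(v(x))=m(q(x))+\kappa(x)$, statements (7) and (10) allow us to apply Lemma 1 to the map $y$, with $n=j$. Then $(x(\xi),H(\xi,r))$ is a homotopy of maps into $(W,W_0)$ that ends in $W_0$. This proves the claim.

Let $N\supset K$ be open. Take $\varphi_r$ from Lemma 2, and let $\delta$ be smaller than both $\eta$ and the number given there. Let $z$ map a CW pair into $([F<\ell+\delta],[F<\ell-\delta])$ and miss $N$. Then $z$ is homotopic, through maps of pairs, to $z'=\varphi_1\circ z$, and $z'$ misses $S$. Since $G_x(x)=F(x)$, the map $(z',z')$ goes into $(W,W_0)$, where it is compressible. Since $F\le G_x$, the second coordinate of such a compression compresses $z'$ in $([F<\ell+\delta],[F<\ell-\delta])$. Hence $z$ is compressible too.

**Step 6.** It remains to collect the exceptional sets. Let $k\ge0$, and let $I$ be an open interval with rational end points. Consider

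- the set of $p\in\Lambda_k(I)$ such that $F_p$ has no critical value in $I$;
- the set of $p\in\Lambda_k(I)\setminus\overline{O'(I)}$ such that $F_p$ has no critical value $\ell\in I$ at which the conclusion of (b) holds.

By Steps 3–5, each of these sets is of the first category in a neighbourhood of each of its points. By the Banach category theorem [O, Chapter 16], both are of the first category. Remove from $\Pi$, for all such $k$ and $I$, these two sets and the boundaries of the open sets $O_k(I)$ and $O'(I)$. What remains is a residual set $\Omega$.

Let $p\in\Omega$. If $p\in O(I)$ and $k$ is the least integer with $p\in O_k(I)$, then $p\in\Lambda_k(I)$. So $F_p$ has a critical value in $I$. This proves (a) for intervals with rational end points, and therefore for all open intervals.

Next, let $\ell$ be the only critical value in such an interval $I$. One of any two disjoint subintervals misses $\ell$, so (a) gives $p\notin O'(I)$. Hence $p\notin\overline{O'(I)}$. If $p\notin O(I)$, then (b) holds with $K=\emptyset$. Otherwise $p\in\Lambda_k(I)\setminus\overline{O'(I)}$ for some $k$. Then (b) holds at some critical value in $I$, which must be $\ell$. ∎

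(ii)⇒(iii). If an open interval around the infimum contained no critical value, then (a) would make the empty set weakly homotopy equivalent to a nonempty one. ∎

(iii)⇒(i). We adapt the idea of Konjagin's example [K]. His set consists of separate convex pieces, which can carry local minima. We join the pieces so that no critical points remain near the infimum.

Assume that (i) fails. Then there are $x^*\in X^*$ of norm one and unit vectors $y_n$ such that $x^*(y_n)\to1$ and $(y_n)$ has no norm-cluster point. This follows from James' theorem if $X$ is not reflexive, and directly from the definition if the norm is not Kadec-Klee.

The set $\{y_n\}$ is bounded but not totally bounded. So there is $\rho\in(0,1)$ such that no finite-dimensional subspace is within $\rho$ of all the $y_n$. Put $r=\rho^2/12$ and $\varepsilon_n=4^{-n}$. Passing to a subsequence, we may assume that
$$\operatorname{dist}(y_{n+1},\operatorname{span}\{y_1,\dots,y_n\})\ge\rho,\qquad 1-x^*(y_{n+1})<\varepsilon_nr/8 .$$

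Let $\Sigma_n$ be the segment $[y_n,y_{n+1}]$. If $j\ge n+2$, the point $(1-s)y_j+sy_{j+1}$ is at distance at least $\max\{s\rho,\rho-2s\}\ge4r$ from $\Sigma_n$. Thus non-adjacent segments are at least $4r$ apart. Define convex $2$-Lipschitzian functions
$$g_n(x)=\varepsilon_n(1+\|x-y_{n+1}\|)+\max\{\operatorname{dist}(x,\Sigma_n)-r,\,0\},$$
and put $f=-2x^*+\inf_ng_n$. This function is Lipschitzian.

Fix any $(u,c)$ in the nonempty open set given by $\|u\|+|1/c-1|<r/2$. Put
$$\Phi=-2x^*+c\|\cdot-u\|^2,\qquad \Phi_n=\Phi+g_n,\qquad \ell=-2x^*(u)-1/c,\qquad x_n=u+y_n/c .$$
Then $F=f+c\|\cdot-u\|^2=\inf_n\Phi_n$. We have $\Phi\ge\ell$, $\|x_n-y_n\|<r/2$, and
$$\Phi(x_{n+1})=\ell+\tfrac2c(1-x^*(y_{n+1}))<\ell+\varepsilon_nr/2 .$$
Consequently
$$\max\{\Phi_n(x_{n+1}),\Phi_{n+1}(x_{n+1})\}<\ell+\varepsilon_n(1+r). \tag{11}$$
In particular, $\inf F=\ell$.

We show that every $x$ with $F(x)<\ell+r$ is regular. Some $g_n(x)$ is less than $r$. Every such index satisfies $\operatorname{dist}(x,\Sigma_n)<2r$, so there are at most two of them, and they are consecutive. Let $n$ be the least index with $\Phi_n(x)=F(x)$. Since the $g_j$ are equi-Lipschitzian, $F=\min\{\Phi_n,\Phi_{n+1}\}$ near $x$.

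If $\|x-y_{n+1}\|\le r$, then $g_{n+1}(x)\le\varepsilon_{n+1}(3+r)<\varepsilon_n\le g_n(x)$, which is impossible. So $\|x-y_{n+1}\|>r$, and $F(x)>\ell+\varepsilon_n(1+r)$. By (11) and the convexity of $\Phi_n$ and $\Phi_{n+1}$, there is $\sigma>0$ such that
$$F(y+s(x_{n+1}-y))\le F(y)-\sigma s$$
for all $y$ near $x$ and all $s\in[0,1]$. After rescaling $s$, this shows that $x$ is regular. Thus $F$ has no critical value below $\inf F+r$, and (iii) fails. Theorem 1 is proved. ∎

For an open set $A\subset C$, let $\operatorname{cat}A\in\{0,1,\dots,\infty\}$ be the least number of open sets, each contractible in $C$, that cover $A$. We abbreviate absolute neighbourhood retract to ANR.

**Corollary 1.** *Assume (i), let $C$, $f$, $\Omega$ be as in (ii), and let $F=f+c\|\cdot-u\|^2$ with $(u,c)\in\Omega$.*

*(1) Let $(P,Q)$ be a finite CW pair, and let $\Gamma\neq\emptyset$ be the set of all extensions $P\to C$ of a map $\gamma_0:Q\to C$. If*
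$$\ell=\inf_{\gamma\in\Gamma}\max F\circ\gamma>\max F\circ\gamma_0,$$
*then $\ell$ lies in the closure of the set of critical values of $F$.*

*(2) If $C$ is an ANR, then $F$ has at least $\operatorname{cat}C$ critical points.*

Part (1) covers the mountain pass, saddle point and finite-dimensional linking geometries, with one set $\Omega$ for all of them.

*Proof.* (1) Otherwise, for small $\delta>0$, property (a) would compress a nearly optimal $\gamma$ into $[F<\ell-\delta]$ relative to $Q$. This contradicts the definition of $\ell$.

(2) Suppose that there are finitely many critical points, with values $\ell_1<\dots<\ell_n$, and put $\ell_{n+1}=+\infty$. Open subsets of $C$ are ANRs, so they have the homotopy type of CW complexes [FP, Section 5.2]. Also, $\operatorname{cat}A\le\operatorname{cat}A'$ whenever $A$ can be deformed in $C$ into $A'$. Property (a) and Whitehead's theorem give $[F<\ell_1]=\emptyset$ and, for small $\delta>0$,
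$$\operatorname{cat}[F<\ell_{i+1}]\le\operatorname{cat}[F<\ell_i+\delta].$$

Let $K_i$ be the finite set given by (b) at $\ell_i$. Each of its points has an open neighbourhood that is contractible in $C$. Choose an open $N\supset K_i$ whose closure lies in the union of these neighbourhoods. Apply (b) to a homotopy equivalence from a CW complex to $[F<\ell_i+\delta]\setminus\overline N$. It follows that this set can be deformed into $[F<\ell_i-\delta]$. Hence
$$\operatorname{cat}[F<\ell_i+\delta]\le\operatorname{cat}[F<\ell_i]+\#K_i .$$
Summing over $i$ gives $\operatorname{cat}C\le\sum_i\#K_i$. ∎

The case $f=0$ is a geometric statement in the line of Lau's theorem.

**Corollary 2.** *Let $X$ be reflexive with a Fréchet smooth Kadec-Klee norm, for instance a Hilbert space or $L_p$ with $1<p<\infty$. Let $C\subset X$ be a closed subset that is a $C^1$ submanifold without boundary. Then, for residually many $u\in X$, at least $\operatorname{cat}C$ normals to $C$ pass through $u$, counted by their foot points. That is, there are at least $\operatorname{cat}C$ points $x\in C$ at which the derivative of $\|\cdot-u\|^2$ vanishes on $T_xC$.*

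*Proof.* Such a manifold is an ANR [P2]. For $f=0$ the critical points do not depend on $c$. Apply Corollary 1 and the Kuratowski–Ulam theorem [O, Chapter 15]. ∎

## 2. Concluding remarks and results

We show here that two restrictions in the results above are necessary, and we refine (b) for locally uniformly rotund norms.

**Remark 1.** (*The minimax level itself need not be critical.*) Let $e,e_n,e_n'$, $n\in\mathbb N$, be orthonormal in $\ell_2$, and put $R_n=10+1/n$. Let $C$ be the union of the polygonal arcs with successive vertices
$$e,\quad R_ne_n,\quad e_n',\quad -R_ne_n,\quad -e .$$
This set is closed, and a path in $C$ from $e$ to $-e$ runs through a whole arc. Take $f=0$ and $\|u\|<1$. The value of $c$ is irrelevant, so let $c=1$. With $u_n=\langle u,e_n\rangle$, the mountain pass level between $e$ and $-e$ is
$$\ell=\inf_n\big(R_n^2+2R_n|u_n|+\|u\|^2\big)=100+\|u\|^2 .$$

An inner point of a segment can be critical only if it minimizes $F$ on that segment, and then its value is less than $4$. So the only possible critical points with larger values are $\pm R_ne_n$. Their values equal $\ell$ only if $2R_n|u_n|=R_n^2-100$. Thus, for all $u$ in the open unit ball outside countably many hyperplanes, $\ell$ is not a critical value.

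Consequently the closure cannot be omitted in Corollary 1(1), and (b) does not extend to accumulation points of critical values. By the mountain pass theorem of [CDM], the Palais–Smale condition fails for all these $u$. So a generic parabola does not restore that condition.

**Remark 2.** (*Morse inequalities.*) Recall that the norm is *locally uniformly rotund* if $2\|w_n\|^2+2\|w\|^2-\|w_n+w\|^2\to0$ implies $w_n\to w$. Such a norm is Kadec-Klee. For these norms, the whole change of homology at an isolated critical value is carried by arbitrarily small neighbourhoods of one point. We use singular homology with coefficients in a field.

**Theorem 2.** *Let $X$ be reflexive with a locally uniformly rotund norm, and let $C$, $f$ be as in (ii). Then $\Omega$ can be chosen so that, in addition, each isolated critical value $\ell$ of $F$ is taken at a critical point $x_\ell$ with the following property. For all small $\delta>0$ and every open neighbourhood $N\subset[F<\ell+\delta]$ of $x_\ell$ in $C$, the homomorphism*
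$$H_*(N,N\cap[F<\ell])\to H_*([F<\ell+\delta],[F<\ell])$$
*is onto. If $F$ has only finitely many critical values $\ell_1,\dots,\ell_n$, then for all $j$ and all sufficiently small open neighbourhoods $N_i$ of $x_{\ell_i}$,*
$$\dim H_j(C)\le\sum_{i=1}^n\dim H_j(N_i,N_i\cap[F<\ell_i]).$$

*Proof.* We first work in the situation of Step 5. Take $x_0\in K$ and put $G=G_{x_0}$. Since $x_0\in S$ and $F(x_0)=\ell$, we have
$$m(q(x_0))+\kappa(x_0)=h(v(x_0))=\ell .$$
So (10) applies to both $F$ and $G$, with the same exceptional level $\ell$. By (2) and (7), $F\le G<F+3\eta$ on $[F<b-2\eta]$. For $0<\delta<\eta$ we therefore have
$$([F<\ell+\delta],[F<\ell-3\eta])\subset([G<\ell+4\eta],[G<\ell])\subset([F<\ell+4\eta],[F<\ell]).$$

By (10), and because a compact subset of $[F<\ell]$ lies in a lower sublevel set, the composite inclusion induces an isomorphism in homology. So the second inclusion induces a surjection. Using (10) again to lower the upper levels, we find that
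$$H_*([G<\ell+\delta'],[G<\ell])\to H_*([F<\ell+\delta],[F<\ell]) \tag{12}$$
is onto whenever $0<\delta'\le\delta$.

The difference $G(y)-F(y)$ is the expression (5) with $v=v(x_0)$. There $w'=x_0-u$ and $w-w'=(y-x_0)/(1-\theta)$. For fixed $w,w'$, the bracket in (5) is a concave function of $\theta$ that vanishes at $0$ and $1$. It is therefore at least $2\min\{\theta,1-\theta\}$ times its value at $1/2$. By local uniform rotundity, $G(y_n)-F(y_n)\to0$ implies $y_n\to x_0$.

Hence $[G<\ell+\delta']\subset N\cup[F<\ell]$ for small $\delta'$. So (12) factors through $H_*(N\cup[F<\ell],[F<\ell])$, which equals $H_*(N,N\cap[F<\ell])$ by excision. This is the required property, with $x_\ell=x_0$.

Now repeat Step 6 with this property added to (b). In the case $p\notin O(I)$ the target group is zero, and any critical point at the level $\ell$ will do. The inequalities follow from (a) and the exact sequences of the successive pairs of sublevel sets. ∎

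**Remark 3.** (*Even functions on a sphere.*) Let $\psi$ be an even $C^1$ function, bounded below, on the unit sphere of an infinite-dimensional real Hilbert space. Then, for residually many symmetric Hilbert–Schmidt operators $A$, the function $\psi(x)+\langle Ax,x\rangle$ has infinitely many pairs of critical points on the sphere.

To see this, let $X$ be the Hilbert space of these operators and let $C=\{x\otimes x;\ \|x\|=1\}$. This is a closed copy of the projective space, so $\operatorname{cat}C=\infty$. For $T\in X$,
$$c\|x\otimes x-T\|^2=-2c\langle Tx,x\rangle+\text{const}.$$
Apply Corollary 1(2), the homeomorphism $(T,c)\mapsto(-2cT,c)$, and the Kuratowski–Ulam theorem.

**Remark 4.** (*The quantifiers.*) By the Kuratowski–Ulam theorem, (ii) holds for residually many $u$ and, for each of them, for residually many $c$. This is the form of Theorem A. Our proof needs room to pass from $c$ to a larger coefficient $c'$. We do not know whether $c$ can be prescribed in advance in the generality of Theorem 1. Unlike [FR], we also do not treat functions that are only lower semicontinuous.
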